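\documentclass[11pt,paper=a4]{scrartcl}
\addtokomafont{sectioning}{\normalfont\bfseries}
\setkomafont{title}{\normalfont\LARGE}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}[assumption]{Theorem}
\newtheorem{lemma}[assumption]{Lemma}
\newtheorem{corollary}[assumption]{Corollary}
\newtheorem{remark}[assumption]{Remark}

\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Per}{Per}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\err}{err}
\newcommand{\Om}{\varOmega}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\yd}{y_{\operatorname{d}}}
\newcommand{\uvd}{\bar u_{\operatorname{vd}}}
\newcommand{\fa}{\mathfrak a}

\title{Superconvergence of the mixed variational discretization of elliptic optimal control problems with BV functions in two and three dimensions}
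\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.} We study optimal control of the Poisson equation on the unit square or cube, with a Lipschitz desired state and the isotropic total variation as control cost. The problem is discretized variationally with lowest order Raviart--Thomas elements. In one dimension this scheme approximates the control in $L^1$ with order $h$. We show that it does better in higher dimensions, although the discrete adjoint state is still piecewise constant. We assume that the prescribed curvature problem of the optimal adjoint state has only finitely many interfaces, all closed, interior and strictly stable. Then the control error is $\mathcal O(h)$ on every quasi-uniform mesh. It improves to $\mathcal O(h^{3/2})$ in two and $\mathcal O(h^2|\log h|^3)$ in three dimensions in two situations: on uniform grids, if the interfaces have nonzero Gauss curvature wherever their normal is a coordinate direction; and, in quadratic mean, on any quasi-uniform simplicial mesh after a small random distortion that is affine near the interfaces. For uniform planar grids we prove that the exponent $3/2$ is sharp and that the curvature condition cannot be omitted.

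\section{Problem formulation}

We study the optimal control problem
\begin{equation}\label{P}\tag{$P$}
\min_{u\in BV(\Om)} J(u)\coloneqq \tfrac12\|y-\yd\|_{L^2(\Om)}^2+\alpha\TV(u),
\end{equation}
where the state $y$ solves
\begin{equation}\label{eq:pde}
-\Delta y=u\quad\text{in }\Om,\qquad y=0\quad\text{on }\partial\Om .
\end{equation}
Here $\Om=(0,1)^d$ with $d\in\{2,3\}$, $\alpha>0$ and $\yd\in W^{1,\infty}(\Om)$. The total variation $\TV(u)=\|Du\|_{\mathcal M(\Om)}$ is taken with respect to the Euclidean norm.

Our starting point is the work of Herberg and Hinze \cite{HH} on the case $d=1$. Following \cite{Hinze}, they leave the control undiscretized, and they approximate the mixed form of the state equation by lowest order Raviart--Thomas elements. The piecewise constant discrete adjoint state then moves the jumps of the control to grid points. The resulting $L^1$ error has order $h$, the same as for the fully discrete piecewise constant controls of Hafemeyer, Mannel, Neitzel and Vexler \cite{HMNV}. Both analyses locate the jumps through a primitive of the adjoint state, and it is pointed out in \cite{HMNV} that the underlying structural assumption does not transfer to $d\ge2$.

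We analyze the scheme of \cite{HH} for $d=2,3$ and find that the restriction to first order is essentially a one-dimensional effect. The natural order is $(d+1)/2$. Put
\[
\mathcal R(h)\coloneqq h^{3/2}\quad(d=2),\qquad \mathcal R(h)\coloneqq h^2|\log h|^3\quad(d=3).
\]
Assumption~\ref{ass:main} below requires finitely many closed, strictly stable interfaces in the interior of $\Om$. Under this assumption we prove the following for the $L^1$ error of every variational discrete control.
\begin{itemize}
\item It is $\mathcal O(h)$ on all quasi-uniform meshes (Corollary~\ref{cor:first}).
\item It is $\mathcal O(\mathcal R(h))$ on uniform grids, provided the interfaces have nonzero Gauss curvature wherever their normal is a coordinate direction (Theorem~\ref{thm:grid}).
\item It is $\mathcal O(\mathcal R(h))$ in quadratic mean if an arbitrary quasi-uniform simplicial mesh undergoes a small random distortion which is affine near the interfaces. This needs neither mesh symmetry nor curvature (Theorem~\ref{thm:random}).
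\item On uniform planar grids the order $3/2$ cannot be improved, and a flat piece of interface parallel to an axis can reduce it to $1$ (Theorem~\ref{thm:lower}).
\end{itemize}
The upper bounds also hold for the cell averages of the state and for the position of the interfaces.

The reason is the following. The leading error of the discrete adjoint state is a sawtooth function of amplitude $h$. A jump point feels this amplitude in full, whereas an interface crosses many cells and reacts only to averages along itself. On a uniform grid the averages cancel, except on patches of diameter $\sqrt h$ where the interface is tangent to the grid. These patches contribute $h\cdot h^{(d-1)/2}$.

We comment on related work. Regularization and control with BV functions are treated in \cite{CKP,CK}, and finite element methods for total variation denoising in, e.g., \cite{Bartels,CP}. For $d\geq 2$, fully discrete piecewise constant controls on periodic meshes converge to the solution of an anisotropic problem rather than \eqref{P}, see \cite{CIW1}. We are not aware of a published convergence rate for the control in \eqref{P} when $d\ge2$. Our structural assumption is of the type introduced for planar inverse problems by De Castro, Duval and Petit \cite{DDP} and used for a conditional gradient method in \cite{CIW2}. There the adjoint state is perturbed in $C^1$, while our perturbations are discontinuous and their oscillation is the point. The passage from strict stability to global estimates through regularity theory follows \cite{CL,AFM}. The finite element bounds combine the duality argument of \cite{DR} with weighted norms in the spirit of \cite{GN,DOS}. Stationary phase for sawtooth functions and averaging over random positions are classical in lattice point theory \cite{Huxley,Kendall}.

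Section~\ref{sec:cont} contains the optimality system, the structural assumption and a stability theory for bounded perturbations of the adjoint state. In Section~\ref{sec:vd} we introduce the discretization, bound the error by a discrepancy of the mesh along the interfaces, and estimate this discrepancy. Section~\ref{sec:ex} provides examples and the lower bounds.

\section{Continuous optimality system}\label{sec:cont}

We write $(\cdot,\cdot)$ for the $L^2(\Om)$ pairing, $\|\cdot\|_q$ for the $L^q(\Om)$ norm, and $\Per(E)=\TV(1_E)$. With $z=\nabla y$, the mixed form of \eqref{eq:pde} asks for $(z,y)\in H(\Div;\Om)\times L^2(\Om)$ with
\begin{equation}\label{eq:mixed}
(z,v)+(y,\Div v)=0,\qquad -(\Div z,\varphi)=(u,\varphi)\qquad\forall (v,\varphi)\in H(\Div;\Om)\times L^2(\Om).
\end{equation}
We write $y=Su$. Odd reflection at the faces of $\Om$ shows that $S:L^q\to W^{2,q}$ is bounded for $1<q<\infty$. Hence $S$ maps $L^2$ to $L^\infty$ and $L^\infty$ to $W^{1,\infty}$. By the usual Green's function bounds it extends to a bounded injective operator $L^1\to L^2\cap W^{1,1}$.

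\begin{theorem}\label{thm:opt}
Problem \eqref{P} has a unique solution $\bar u$. With $\bar y=S\bar u$ and $\bar p=S(\bar y-\yd)\in C^1(\bar\Om)$ it is characterized by
\begin{equation}\label{eq:opt}
\mathcal B(u)\coloneqq\alpha\TV(u)+(\bar p,u)\ge0\quad\forall u\in BV(\Om),\qquad \mathcal B(\bar u)=0 .
\end{equation}
\end{theorem}

\begin{proof}
Minimizing sequences are bounded in $BV(\Om)$ by Poincar\'e's inequality and $S1\ne0$. This gives existence, and injectivity of $S$ gives uniqueness. Since $\TV$ is one-homogeneous, \eqref{eq:opt} is equivalent to $-\bar p\in\alpha\,\partial\TV(\bar u)$. Finally $\bar u\in L^{3/2}$ implies $\bar y\in L^q$ for all $q<\infty$, so $\bar p\in C^1(\bar\Om)$.
\end{proof}

For $q\in L^\infty(\Om)$ we introduce the prescribed curvature functional
\[
F_q(E)\coloneqq\alpha\Per(E)+\int_E q\,dx .
\]
It attains its minimum. If $(q,1)=0$, the coarea formula \cite[Theorem 3.40]{AFP} gives
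\begin{equation}\label{eq:coarea}
\alpha\TV(u)+(q,u)=\int_\R F_q(\{u>t\})\,dt .
\end{equation}
By \eqref{eq:opt} we have $(\bar p,1)=0$ and $\min F_{\bar p}=0$, and almost every level set $\{\bar u>t\}$ minimizes $F_{\bar p}$.

\begin{assumption}\label{ass:main}
There is a compact embedded $C^2$ hypersurface $\Gamma\subset\Om$ without boundary, with components $\Gamma_1,\dots,\Gamma_n$, and for each $j$ a component $E_j$ of $\Om\setminus\Gamma_j$, such that the following holds. Here $\nu$ is the outer normal of $E_j$ on $\Gamma_j$ and $A=\nabla_\Gamma\nu$.
\begin{enumerate}
\item[(i)] Each $E_j$ minimizes $F_{\bar p}$. Every minimizer $E$ satisfies $1_E=k+\sum_{j\in I}1_{E_j}$ for some $k\in\Z$ and $I\subset\{1,\dots,n\}$.
\item[(ii)] For all $w\in H^1(\Gamma)\setminus\{0\}$,
\[
\fa(w,w)\coloneqq\int_\Gamma\alpha|\nabla_\Gamma w|^2+\big(\partial_\nu\bar p-\alpha|A|^2\big)w^2\,ds>0 .
\]
\end{enumerate}
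\end{assumption}

\begin{remark}
For $d=1$, condition (i) says that the primitive $\bar\Phi$ of $\bar p$ satisfies $|\bar\Phi|=\alpha$ at finitely many points only, and (ii) says that $\bar p'\neq0$ at these points. This is the assumption of \cite{HMNV}, which is implied by that of \cite{HH}. Section~\ref{sec:ex} shows that every smooth $\Gamma$ occurs.
\end{remark}

Assumption~\ref{ass:main} is in force from now on. Integrating $D1_{\{\bar u>t\}}$ over $t$ gives the sparsity structure
\begin{equation}\label{eq:sparse}
\bar u=c_0+\sum_{j=1}^n c_j1_{E_j},\qquad c_1,\dots,c_n\ge0 .
\end{equation}
So $\bar u$ belongs to the space $V$ of functions that are constant on the components of $\Om\setminus\Gamma$. The $L^2$-projection $P_V$ onto $V$ takes averages over these components. Since $\bar u$ is bounded, $\bar y$ is Lipschitz and $\bar p\in C^{2,1/2}_{\rm loc}(\Om)$. The first variation of $F_{\bar p}$ at $E_j$ gives
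\begin{equation}\label{eq:H}
\alpha\operatorname{tr}A+\bar p=0\qquad\text{on }\Gamma,
\end{equation}
so $\Gamma$ is of class $C^4$ by Schauder theory. By (ii) and the compactness of $H^1(\Gamma)\hookrightarrow L^2(\Gamma)$, the form $\fa$ is coercive.

Let $X(s,t)=s+t\nu(s)$. We fix $t_0>0$ such that $t_0|A|\le\frac12$ and $X$ is a diffeomorphism from $\Gamma\times[-t_0,t_0]$ onto a tube in $\Om$. Its Jacobian is $\mathcal J(s,t)=\det(I+tA(s))$. For $w\in C^1(\Gamma_j)$ with $|w|<t_0$, the set $E_j^w$ arises from $E_j$ by replacing $\{t<0\}$ with $\{t<w(s)\}$ in the tube around $\Gamma_j$. Functions on $\Gamma_j$ are extended to $\Gamma$ by zero, and norms of $w$ are taken on $\Gamma$. For $f\in L^\infty(\Om)$ and $0<r<t_0$ we define
\[
Q_f(w)\coloneqq\int_\Gamma\int_0^{w(s)}f(X(s,t))\,\mathcal J(s,t)\,dt\,ds,\qquad
[f]_r\coloneqq\sup_{\substack{w\in C^1(\Gamma)\\0<\|w\|_\infty\le r}}\frac{|Q_f(w)|}{\|w\|_{H^1}} .
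\]
Then $[f]_r\le C\|f\|_\infty$ uniformly in $r$, and
\begin{equation}\label{eq:split}
F_{\bar p+f}(E_j^w)=F_{\bar p}(E_j^w)+Q_f(w)+\int_{E_j}f\,dx .
\end{equation}
The seminorm $[f]_r$ sees only a thin layer around $\Gamma$, and it is small if $f$ oscillates along $\Gamma$.

We use the following regularity theorem for almost minimizers of the perimeter, see \cite[Theorem 4.2]{AFM} and \cite[Chapters 21 and 26]{Maggi}. Let $G_l$ be subsets of a flat torus with $\Per(G_l)\le\Per(G')+\Lambda|G_l\triangle G'|$ for all $G'$ and a fixed $\Lambda$. Suppose $G_l\to G$ in $L^1$, where $G$ has a $C^2$ boundary. Then, for large $l$, $\partial G_l$ is the normal graph over $\partial G$ of a function that tends to zero in $C^1(\partial G)$. If $\partial G$ is empty, then $G_l=G$ for large $l$.

\begin{lemma}\label{lem:stab}
There are $\gamma_0,c,C_0,C>0$ such that, whenever $\|f\|_\infty\le\gamma_0$, every minimizer $E$ of $F_{\bar p+f}$ has the form
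\begin{equation}\label{eq:graph}
1_E=k+\sum_{j\in I}1_{E_j^{w_j}},\qquad k\in\Z,\quad I\subset\{1,\dots,n\},\quad w_j\in C^1(\Gamma_j),
\end{equation}
with the following properties.
\begin{enumerate}
\item[(a)] $w_j$ minimizes $F_{\bar p}(E_j^w)+Q_f(w)$ among all $w\in C^1(\Gamma_j)$ with $|w|<t_0$.
\item[(b)] $\|w_j\|_{C^1}\to0$ uniformly as $\|f\|_\infty\to0$, and $F_{\bar p}(E_j^{w_j})\ge c\|w_j\|_{H^1}^2$.
\item[(c)] $\|w_j\|_\infty\le C_0\|f\|_\infty$, and $\|w_j\|_{H^1}\le C[f]_r$ if $C_0\|f\|_\infty\le r<t_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\|f_l\|_\infty\to0$ and let $G_l$ minimize $F_{\bar p+f_l}$. A subsequence converges in $L^1$ to a minimizer of $F_{\bar p}$, which is described by Assumption~\ref{ass:main}(i). We extend all sets and functions by even reflection to the torus $\R^d/(2\Z)^d$. The perimeter of any set on the torus is at least the sum of its relative perimeters in the $2^d$ open cubes, with equality for reflected sets. So the reflected $G_l$ minimize the reflected functionals, and the regularity theorem applies. Arguing by contradiction we obtain \eqref{eq:graph} and the first part of (b). Replacing $w_j$ by $w$ and using \eqref{eq:split} gives (a).

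By the area formula, $F_{\bar p}(E_j^w)=\int_{\Gamma_j}\mathcal L(s,w,\nabla_\Gamma w)\,ds$ with
\[
\mathcal L(s,t,\xi)=\alpha\mathcal J(s,t)\sqrt{1+|(I+tA)^{-1}\xi|^2}-\alpha+\int_0^t\bar p(X(s,\tau))\mathcal J(s,\tau)\,d\tau .
\]
We have $\mathcal J=1+t\operatorname{tr}A+\frac12t^2((\operatorname{tr}A)^2-|A|^2)$. By \eqref{eq:H}, Taylor expansion gives
\begin{equation}\label{eq:taylor}
F_{\bar p}(E_j^w)=\tfrac12\fa(w,w)+o(\|w\|_{H^1}^2)\qquad\text{as }\|w\|_{C^1}\to0 .
\end{equation}
This proves the second part of (b) for small $\gamma_0$. Comparison with $w=0$ in (a) yields
\begin{equation}\label{eq:compare}
c\|w_j\|_{H^1}^2\le|Q_f(w_j)| ,
\end{equation}
hence $\|w_j\|_{H^1}\le C\|f\|_\infty$. Comparison with $w_j\pm\epsilon\varphi$, $\epsilon\to0$, yields
\[
\Big|\int_{\Gamma_j}\mathcal L_t\,\varphi+\mathcal L_\xi\cdot\nabla_\Gamma\varphi\,ds\Big|\le C\|f\|_\infty\|\varphi\|_{L^1(\Gamma_j)}\qquad\forall\varphi\in C^1(\Gamma_j).
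\]
Here $|\mathcal L_t|\le C(|w_j|+|\nabla_\Gamma w_j|)$, and $\mathcal L_\xi=M\nabla_\Gamma w_j$ with a bounded, uniformly elliptic matrix field $M$. Thus $-\Div_\Gamma(M\nabla_\Gamma w_j)$ has $L^2$ norm at most $C\|f\|_\infty$. Since $\dim\Gamma\le2$, the local boundedness estimate \cite[Theorem 8.17]{GT} (for curves, Sobolev's embedding) gives $\|w_j\|_\infty\le C_0\|f\|_\infty$. The rest of (c) follows from \eqref{eq:compare}.
\end{proof}

The next lemma is the key to the error analysis. It shows that a perturbation of the adjoint state violates \eqref{eq:opt} only to second order in the weak seminorm.

\begin{lemma}\label{lem:key}
There are $\gamma_1,C>0$ such that, if $P_Vf=0$, $\|f\|_\infty\le\gamma_1$ and $2C_0\|f\|_\infty\le r<t_0$, then
\[
\mathcal B(u)+(f,u)\ge-C[f]_r^2\,\TV(u)\qquad\forall u\in BV(\Om).
\]
\end{lemma}

\begin{proof}
Put $\lambda=C_1[f]_r^2$, with $C_1$ to be chosen, and $q=\frac{\alpha}{\alpha+\lambda}(\bar p+f)$. As $\lambda\le CC_1\|f\|_\infty^2$, we have $\|q-\bar p\|_\infty\le2\|f\|_\infty\le\gamma_0$ if $\gamma_1$ is small. A minimizer $E$ of $F_q$ therefore has the form \eqref{eq:graph} with $\|w_j\|_\infty\le r$. Using $(\bar p,1)=0$, $P_Vf=0$, \eqref{eq:split} and $\Per(E_j^{w_j})\ge c'>0$, we get
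\begin{align*}
\tfrac{\alpha+\lambda}{\alpha}F_q(E)&=\sum_{j\in I}\Big(F_{\bar p}(E_j^{w_j})+Q_f(w_j)+\lambda\Per(E_j^{w_j})\Big)\\
&\ge\sum_{j\in I}\Big(c\|w_j\|_{H^1}^2-[f]_r\|w_j\|_{H^1}+c'\lambda\Big).
\end{align*}
For $C_1=1/(4cc')$ this is nonnegative. Hence $F_q\ge0$ on all sets, and \eqref{eq:coarea} gives $(\alpha+\lambda)\TV(u)+(\bar p+f,u)\ge0$.
\end{proof}

\section{Variational discretization}\label{sec:vd}

Let $\mathcal T_h$ be either a conforming simplicial mesh of $\Om$ from a shape regular, quasi-uniform family, or the uniform grid of $N^d$ squares or cubes. In both cases $h$ is the maximal edge length, so $h=1/N$ for the uniform grid. We put $L=|\log h|$. All estimates are meant for $h\le h_0$. The constants, including $h_0$, depend on the mesh only through its shape regularity and quasi-uniformity.

Let $P_0$ be the space of piecewise constant functions and $RT_0\subset H(\Div;\Om)$ the lowest order Raviart--Thomas space. We denote the $L^2$-projection onto $P_0$ by $P_h$ and the canonical interpolation into $RT_0$ by $\Pi_h$. On each cell $T$, the operator $\Pi_h$ is stable in $L^\infty(T)$ and satisfies
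\[
\Div\Pi_hv=P_h\Div v,\qquad\|v-\Pi_hv\|_{L^2(T)}\le Ch\|\nabla v\|_{L^2(T)} .
\]
Posing \eqref{eq:mixed} in $RT_0\times P_0$ defines $(z_h(u),S_hu)$ for $u\in L^1(\Om)$. We have $S_h=S_hP_h$ and $(S_hu,\varphi)=(z_h(u),z_h(\varphi))$. So $S_h$ is symmetric, and it is injective on $P_0$. The variational discretization of \eqref{P} is
\begin{equation}\label{Pvd}\tag{$P_{\operatorname{vd}}$}
\min_{u\in BV(\Om)}J_h(u)\coloneqq\tfrac12\|S_hu-\yd\|_2^2+\alpha\TV(u).
\end{equation}
The proof of Theorem~\ref{thm:opt} and formula \eqref{eq:coarea} give the following.

\begin{theorem}\label{thm:optdisc}
Problem \eqref{Pvd} has a solution $\uvd$. The functions $P_h\uvd$, $\bar y_h=S_h\uvd$ and $\bar p_h=S_h(\bar y_h-\yd)$ are the same for all solutions. Almost every level set $\{\uvd>t\}$ minimizes $F_{\bar p_h}$.
\end{theorem}

\subsection{Error estimates}

We begin with the supercloseness of the mixed method, including a bound in a layer of width $\mathcal O(h)$ around $\Gamma$.

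\begin{lemma}\label{lem:fe}
Let $K\ge1$ be fixed. The operator $\delta_h\coloneqq(P_hS-S_h)P_h$ satisfies
\[
\|\delta_hg\|_2\le Ch^2\|g\|_2,\qquad\|\delta_hg\|_\infty\le Ch\|g\|_\infty,\qquad[\delta_hg]_{Kh}\le C_Kh^2L^3\|g\|_\infty .
\]
Moreover $\|S_hg\|_\infty\le C\|g\|_2$ and $\|S_hg\|_2\le C\|g\|_1$.
\end{lemma}

\begin{proof}
We may assume $g\in P_0$, and we write $\delta=\delta_hg$.

\emph{Step 1: a weighted estimate.} For a positive Lipschitz weight $\omega$ let $\|f\|_\omega^2=\int_\Om\omega|f|^2dx$. Suppose that for some $M\ge1$ and a small constant $c_*$,
\begin{equation}\label{eq:weight}
\|\nabla^2Sf\|_{\omega^{\pm1}}\le M\|f\|_{\omega^{\pm1}}\quad\forall f,\qquad|\nabla\omega|\le\lambda\omega\quad\text{with }\lambda=\frac{c_*}{Mh}.
\end{equation}
We claim that then
\begin{equation}\label{eq:wdelta}
\|\delta\|_\omega\le CM^2h^2\|g\|_\omega .
\end{equation}
Note that $\omega$ varies by a bounded factor on each cell. Let $z=\nabla Sg$ and $\sigma=z-z_h(g)=\beta+\tau$, where $\beta=z-\Pi_hz$ and $\tau\in RT_0$. Then $\Div\sigma=\Div\tau=0$, $\|\beta\|_\omega\le CMh\|g\|_\omega$, and
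\[
(\sigma,v)+(\delta,\Div v)=0\qquad\forall v\in RT_0 .
\]
Let $\varphi=S(\omega\delta)$. Since $(\sigma,\nabla\varphi)=0$,
\[
\|\delta\|_\omega^2=-(\delta,\Div\Pi_h\nabla\varphi)=(\sigma,\Pi_h\nabla\varphi-\nabla\varphi)\le CMh\|\sigma\|_\omega\|\delta\|_\omega .
\]
Next let $v=\Pi_h(\omega\tau)$. Subtracting a cellwise constant from $\omega$, and using the $L^\infty$ stability of $\Pi_h$ and an inverse estimate, we find $\|\omega\tau-v\|_{1/\omega}\le Ch\lambda\|\tau\|_\omega$. Also $(\sigma,v)=-(\delta,\nabla\omega\cdot\tau)$. Hence
\[
\|\tau\|_\omega^2=(\tau,\omega\tau-v)+(\sigma,v)-(\beta,v)\le\big(Ch\lambda\|\tau\|_\omega+\lambda\|\delta\|_\omega+C\|\beta\|_\omega\big)\|\tau\|_\omega .
\]
For small $c_*$ this gives $\|\sigma\|_\omega\le CMh\|g\|_\omega+C\lambda\|\delta\|_\omega$. Therefore $\|\delta\|_\omega\le CM^2h^2\|g\|_\omega+Cc_*\|\delta\|_\omega$, and \eqref{eq:wdelta} follows.

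\emph{Step 2: admissible weights.} Let $\Sigma$ be $\Gamma$ or a single point of $\bar\Om$, and let $\omega=(\dist(\cdot,\Sigma)+\ell)^{-1}$ with $h\le\ell\le1$, extended to $\R^d$ by even reflection. Put $m_\Sigma=L$ if $\Sigma=\Gamma$, and $m_\Sigma=1$ for a point. The mean of $\omega$ over any ball is at most $Cm_\Sigma$ times its infimum on that ball. Indeed, on a ball of radius $r\le1$ either $\omega$ varies by a bounded factor, or its infimum is at least $1/(3r)$ and its mean is at most $Cm_\Sigma/r$. For larger balls one uses periodicity. So the Muckenhoupt $A_2$ constants of $\omega^{\pm1}$ are at most $Cm_\Sigma$.

By \cite{Hytonen}, the norm of a Calder\'on--Zygmund operator on a weighted $L^2$ space is at most a constant times the $A_2$ constant of the weight. On $(-1,2)^d$, the odd extension of $Sf$ is the Newton potential of the odd extension of $f$, restricted to this cube, plus a harmonic function. The Hessian of the latter is bounded on $\Om$ by $C\|f\|_1$, and $\int_\Om\omega\int_\Om\omega^{-1}\le Cm_\Sigma$. Thus the first condition in \eqref{eq:weight} holds with $M=Cm_\Sigma$. The second holds for $\ell=Mh/c_*$.

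\emph{Step 3: conclusion.} The weight $\omega=1$ gives the $L^2$ bound. An inverse estimate then gives $\|S_hg\|_\infty\le C\|g\|_2$, and symmetry gives $\|S_hg\|_2\le C\|g\|_1$. If $\Sigma$ is a point of the cell $T$, then \eqref{eq:wdelta} implies $h^{d-1}|\delta_{|T}|^2\le Ch^4\|g\|_\infty^2$, which proves the $L^\infty$ bound.

For $\Sigma=\Gamma$ we have $\int_\Om\omega\le CL$, and $1/\omega\le C_KhL$ on $U=\{\dist(\cdot,\Gamma)\le(K+2)h\}$. So $\int_U\delta^2\le C_Kh^5L^6\|g\|_\infty^2$. As $\delta\in P_0$,
\[
[\delta]_{Kh}^2\le C\int_\Gamma\sup_{|t|\le Kh}|\delta(X(s,t))|^2\,ds\le\frac{C}{h^d}\int_\Gamma\int_{B_{(K+2)h}(s)}\delta^2\,dx\,ds\le\frac{C_K}{h}\int_U\delta^2\,dx .\qedhere
\]
\end{proof}

The leading part of the consistency error is explicit. Let $m_h(x)=x_T-x$ for $x\in T$, where $x_T$ is the barycenter of $T$. We define
\[
Q_h(w)\coloneqq\int_\Gamma\int_0^{w(s)}\nabla\bar p(s)\cdot m_h(X(s,t))\,dt\,ds,\qquad
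\eta_h\coloneqq\sup_{\substack{w\in C^1(\Gamma)\\0<\|w\|_\infty\le Kh}}\frac{|Q_h(w)|}{\|w\|_{H^1}},
\]
and call $\eta_h$ the \emph{discrepancy} of the mesh along $\Gamma$. It increases with $K$, and $\eta_h\le Ch$ with $C$ independent of $K$.

\begin{lemma}\label{lem:cons}
We have $\|S_h\bar u-P_h\bar y\|_2\le Ch^2$. The function $f_h\coloneqq S_h(S_h\bar u-\yd)-\bar p$ satisfies $\|f_h\|_\infty\le Ch$, $\|P_Vf_h\|_\infty\le Ch^2$ and
\begin{equation}\label{eq:QQ}
|Q_{f_h}(w)-Q_h(w)|\le C_Kh^2L^3\|w\|_{H^1}\qquad\text{for }\|w\|_\infty\le Kh .
\end{equation}
\end{lemma}

\begin{proof}
The function $P_h\bar u-\bar u$ is bounded and vanishes outside $U=\{\dist(\cdot,\Gamma)\le2h\}$. The trace theorem on the surfaces $X(\Gamma,t)$ gives
\[
|(P_h\bar u-\bar u,S\varphi)|=|(P_h\bar u-\bar u,S\varphi-P_hS\varphi)|\le Ch\|\nabla S\varphi\|_{L^1(U)}\le Ch^2\|\varphi\|_2 .
\]
Since $S_h\bar u-P_h\bar y=P_hS(P_h\bar u-\bar u)-\delta_h\bar u$, the first claim follows.

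For the Lipschitz function $g=\bar y-\yd$ we similarly have $|(P_hg-g,S\varphi)|\le Ch^2\|\nabla S\varphi\|_1\le Ch^2\|\varphi\|_1$. In the decomposition
\[
f_h=(P_h\bar p-\bar p)-\delta_hg+\big\{P_hS(P_hg-g)+S_h(S_h\bar u-P_h\bar y)\big\}
\]
the braces are therefore $\mathcal O(h^2)$ in $L^\infty$. Lemma~\ref{lem:fe} provides all required bounds for $\delta_hg$.

It remains to treat $P_h\bar p-\bar p$, which is $\mathcal O(h)$ in $L^\infty$. For $\varphi\in V$,
\[
|(P_h\bar p-\bar p,\varphi)|=|(P_h\bar p-\bar p,\varphi-P_h\varphi)|\le Ch^2\|\varphi\|_\infty .
\]
Since $\bar p$ is $C^2$ near $\Gamma$, we have $(P_h\bar p-\bar p)(X)\,\mathcal J=\nabla\bar p(s)\cdot m_h(X)+\mathcal O(h^2)$ for $|t|\le Kh$. This gives \eqref{eq:QQ}.
\end{proof}

We now reduce the error to the discrepancy. For $u\in BV(\Om)$ we abbreviate
\[
\err(u)\coloneqq\|\bar u-u\|_1+\|P_h\bar y-S_hu\|_2 .
\]

\begin{theorem}\label{thm:main}
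Let Assumption~\ref{ass:main} hold. There are $K\geq1$ and $C,h_0>0$ such that the following is true for $h\le h_0$. If $u_h\in BV(\Om)$ satisfies $J_h(u_h)\le J_h(\bar u)+\kappa^2$ with $0\le\kappa\le h$, then
\begin{equation}\label{eq:main}
\err(u_h)\le C(\eta_h+h^2L^3+\kappa).
\end{equation}
In particular \eqref{eq:main} holds with $\kappa=0$ for every solution $\uvd$ of \eqref{Pvd}. Almost every level set of $\uvd$ has the form \eqref{eq:graph}, with $\|w_j\|_\infty\le Kh$ and
\begin{equation}\label{eq:mainw}
\|w_j\|_{H^1}\le C(\eta_h+h^2L^3).
\end{equation}
\end{theorem}

\begin{proof}
Put $v=u_h-\bar u$, $v^\perp=v-P_Vv$ and $\varepsilon=\eta_h+h^2L^3+\kappa$. We have $\TV(u_h)\le C$. Expanding the square and using $\mathcal B(\bar u)=0$ gives
\begin{equation}\label{eq:expand}
\tfrac12\|S_hv\|_2^2+\mathcal B(u_h)+(f_h,v)=J_h(u_h)-J_h(\bar u)\le\varepsilon^2 .
\end{equation}
We apply Lemma~\ref{lem:key} to
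\[
f=(I-P_V)\big(f_h-\varepsilon\sign v^\perp\big).
\]
Here $\|f\|_\infty\le Ch$ with $C$ independent of $K$, so we can fix $K$ with $2C_0\|f\|_\infty\le Kh$. Lemma~\ref{lem:cons} gives $[f]_{Kh}\le C\varepsilon$. Because $\bar u\in V$,
\[
(f,u_h)=(f,v)=(f_h,v)-(P_Vf_h,P_Vv)-\varepsilon\|v^\perp\|_1 .
\]
Inserting $\mathcal B(u_h)+(f,u_h)\ge-C\varepsilon^2$ into \eqref{eq:expand}, we obtain
\[
\tfrac12\|S_hv\|_2^2+\varepsilon\|v^\perp\|_1\le C\varepsilon^2+Ch^2\|P_Vv\|_1 .
\]
On the finite-dimensional space $V$, the operators $S_h$ converge to the injective operator $S$. Together with Lemma~\ref{lem:fe} this yields
\[
\|P_Vv\|_1\le C\|S_hP_Vv\|_2\le C\big(\|S_hv\|_2+\|v^\perp\|_1\big).
\]
Since $h^2\le\varepsilon/L^3$, the last term of the previous inequality can be absorbed for small $h$. Thus $\|S_hv\|_2+\|v\|_1\le C\varepsilon$, and the first claim of Lemma~\ref{lem:cons} gives \eqref{eq:main}.

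For $u_h=\uvd$ we have
\begin{equation}\label{eq:ph}
\bar p_h-\bar p=f_h+S_hS_hv,\qquad\|S_hS_hv\|_\infty\le C\|v\|_1 .
\end{equation}
Hence $\|\bar p_h-\bar p\|_\infty\le Ch$. We enlarge $K$ so that $C_0\|\bar p_h-\bar p\|_\infty\le Kh$, which preserves \eqref{eq:main}. Then $[\bar p_h-\bar p]_{Kh}\le C(\eta_h+h^2L^3)$, and Theorem~\ref{thm:optdisc} and Lemma~\ref{lem:stab} complete the proof.
\end{proof}

We keep this $K$ from now on. The trivial bound $\eta_h\le Ch$ already gives the multidimensional counterpart of the estimates in \cite{HH}.

\begin{corollary}\label{cor:first}
Under Assumption~\ref{ass:main}, on all meshes considered here,
\[
\|\bar u-\uvd\|_1+\|\bar y-\bar y_h\|_2+\|\bar p-\bar p_h\|_\infty\le Ch .
\]
\end{corollary}

To do better we integrate by parts along $\Gamma$. For a Lipschitz tangential field $Y(s,t)$, the divergence theorem applied to $s\mapsto\int_0^{w(s)}Y(s,t)\,dt$ gives
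\begin{equation}\label{eq:parts}
\int_\Gamma\int_0^{w(s)}\Div_\Gamma Y(s,t)\,dt\,ds=-\int_\Gamma Y(s,w(s))\cdot\nabla_\Gamma w(s)\,ds .
\end{equation}

\subsection{Superconvergence on uniform grids}

Let $e_1,\dots,e_d$ be the coordinate vectors and $Z_i=\{s\in\Gamma:\nu(s)=\pm e_i\}$.

\begin{assumption}\label{ass:morse}
The Gauss curvature $\det A$ does not vanish on $Z_1\cup\dots\cup Z_d$.
\end{assumption}

By Sard's theorem, a given $\Gamma$ has this property for almost every choice of orthonormal axes. For $d=2$ it means, by \eqref{eq:H}, that $\bar p\ne0$ wherever $\Gamma$ has a horizontal or vertical tangent.

\begin{theorem}\label{thm:grid}
Let Assumptions~\ref{ass:main} and \ref{ass:morse} hold, and let $\mathcal T_h$ be the uniform grid. Then $\eta_h\le C\mathcal R(h)$. Consequently every solution of \eqref{Pvd} and the graphs bounding its level sets satisfy
\[
\err(\uvd)\le C\mathcal R(h),\qquad\|w_j\|_{H^1}\le C\mathcal R(h).
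\]
\end{theorem}

\begin{proof}
Let $\psi(x)=x-\lfloor x\rfloor-\frac12$, and let $\Psi$ be a primitive of $\psi$. It is bounded and Lipschitz. The $i$-th component of $m_h(x)$ is $-h\psi(x_i/h)$. So $Q_h=\sum_iQ_{h,i}$, where
\[
Q_{h,i}(w)=-h\int_\Gamma\int_0^{w(s)}g(s)\,\psi(X_i(s,t)/h)\,dt\,ds,\qquad g=\partial_i\bar p_{|\Gamma}\in C^1(\Gamma).
\]
The set $Z_i$ consists of the critical points of $s\mapsto s_i$, and there the Hessian is $\mp A$. Hence $Z_i$ is finite, and $|\nabla_\Gamma s_i|\ge c\varrho$, where $\varrho$ is the geodesic distance to $Z_i$. Since $\nabla_\Gamma X_i=(I+tA)\nabla_\Gamma s_i$, the same lower bound holds for $\nabla_\Gamma X_i$.

Fix a smooth function $\zeta:[0,\infty)\to[0,1]$ with $\zeta=1$ on $[0,1]$ and $\zeta=0$ on $[2,\infty)$. For small $\ell>0$ put
\[
B=\big(1-\zeta(\varrho/\ell)\big)\,g\,\frac{\nabla_\Gamma X_i}{|\nabla_\Gamma X_i|^2}.
\]
This field is supported in $\{\varrho\ge\ell\}$, with $|B|\le C/\varrho$ and $|\Div_\Gamma B|\le C/\varrho^2$. Moreover
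\[
\big(1-\zeta(\varrho/\ell)\big)\,g\,\psi(X_i/h)=h\Div_\Gamma\big(B\,\Psi(X_i/h)\big)-h\,\Psi(X_i/h)\Div_\Gamma B .
\]
By \eqref{eq:parts} we obtain
\begin{equation}\label{eq:stat}
\Big|Q_{h,i}(w)+h\int_\Gamma\zeta(\varrho/\ell)\,g\int_0^{w}\psi(X_i/h)\,dt\,ds\Big|\le Ch^2\int_{\{\varrho\ge\ell\}}\frac{|\nabla_\Gamma w|}{\varrho}+\frac{|w|}{\varrho^2}\,ds .
\end{equation}
We choose $\ell=\sqrt h$. The second term on the left is then at most $Ch\int_{\{\varrho\le2\sqrt h\}}|w|\,ds$.

For $d=2$ it follows that
\begin{equation}\label{eq:2d}
|Q_h(w)|\le Ch^{3/2}\|w\|_\infty+Ch^{7/4}\|w\|_{H^1},
\end{equation}
and $H^1(\Gamma)\hookrightarrow L^\infty(\Gamma)$ gives $\eta_h\le Ch^{3/2}$.

For $d=3$ we use the Sobolev inequality $\|w\|_{L^q(\Gamma)}\le C\sqrt q\,\|w\|_{H^1}$ with $q=L$. It gives
\[
\int_{\{\varrho\le r\}}|w|\,ds\le Cr^2L^{1/2}\|w\|_{H^1}\qquad\text{for }r\ge\sqrt h .
\]
Summing over $\mathcal O(L)$ dyadic annuli, we bound $\int_{\{\varrho\ge\ell\}}|w|\varrho^{-2}ds$ by $CL^{3/2}\|w\|_{H^1}$. The gradient term in \eqref{eq:stat} is bounded by the Cauchy--Schwarz inequality and $\int_{\{\varrho\ge\ell\}}\varrho^{-2}ds\le CL$. Hence $\eta_h\le Ch^2L^{3/2}$. In both cases Theorem~\ref{thm:main} concludes the proof.
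\end{proof}

As in \cite{HH}, the discretization of the state imprints a discrete structure on the control. In the plane, circular arcs take the place of grid points.

\begin{lemma}\label{lem:arcs}
In the setting of Theorem~\ref{thm:grid} let $d=2$. Each graph $\partial E_j^{w_j}$ in a level set of $\uvd$ is a closed $C^1$ curve made of at most $C/h$ circular arcs or segments. In a cell $T$ its curvature is $-\bar p_{h|T}/\alpha$.
\end{lemma}

\begin{proof}
One-sided variations of $F_{\bar p_h}$ show that the weak curvature of the curve lies locally between the essential infimum and supremum of $-\bar p_h/\alpha$. This proves the last claim. Outside a small fixed neighborhood of $Z_i$, the coordinate $x_i$ has no critical point on the curve, by Lemma~\ref{lem:stab}(b). Near a point of $Z_i$ we have $\bar p\neq0$, so the curve is strictly convex or strictly concave there. Hence each grid line is met a bounded number of times.
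\end{proof}

\subsection{Superconvergence on unstructured meshes}

The gain in order does not rely on the symmetry of the grid. Let $\mathcal T_h$ be any shape regular, quasi-uniform family of simplicial meshes. Fix $\chi\in C_c^\infty(\Om)$ with $\chi=1$ near $\Gamma$, and let $\Theta$ be the ball of radius $\theta_0$ about the origin in $\R^d\times\R^{d\times d}$. For $\theta=(b,B)\in\Theta$ we obtain $\mathcal T_h^\theta$ by moving every vertex $x$ of $\mathcal T_h$ to
\[
x+\chi(x)(b+Bx).
\]
The piecewise affine interpolant of the displacement vanishes on $\partial\Om$ and has Lipschitz constant at most $C\theta_0$. We fix $\theta_0$ small. Then the $\mathcal T_h^\theta$ are meshes of $\Om$ with size between $h/2$ and $2h$, and they are shape regular and quasi-uniform uniformly in $\theta$.

\begin{theorem}\label{thm:random}
Let Assumption~\ref{ass:main} hold. There are functions $\varepsilon_h\in L^2(\Theta)$ with
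\[
\|\varepsilon_h\|_{L^2(\Theta)}\le C\mathcal R(h)
\]
such that every solution of \eqref{Pvd} on $\mathcal T_h^\theta$ satisfies $\err(\uvd)\le\varepsilon_h(\theta)$, and the graphs bounding its level sets satisfy $\|w_j\|_{H^1}\le\varepsilon_h(\theta)$. If $h_k\le2^{-k}$, then for almost every $\theta$ these errors are $\mathcal O(\mathcal R(h_k)|\log h_k|)$ as $k\to\infty$.
\end{theorem}

\begin{proof}
Put $r=2Kh$. Near $\Gamma$ the mesh $\mathcal T_h^\theta$ is an affine image of $\mathcal T_h$, so its function $m_h^\theta$ is
\[
m_h^\theta(x)=G^{-1}m_h(Gx+a),\qquad G=(I+B)^{-1},\quad a=-Gb .
\]
The map $\theta\mapsto(G,a)$ is a diffeomorphism with Jacobian bounded from below. Its image lies in $\mathcal G\times\R^d$, where $\mathcal G$ is the Euclidean ball of radius $\frac12$ about the identity matrix. For $g\in C^1(\Gamma)$ and $m\in L^2(\R^d)$ define
\[
\mathcal N(m)(G,a)=\sup_{\substack{w\in C^1(\Gamma)\\0<\|w\|_\infty\le r}}\frac1{\|w\|_{H^1}}\Big|\int_\Gamma\int_0^{w(s)}g(s)\,m\big(GX(s,t)+a\big)\,dt\,ds\Big| .
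\]
This function is lower semicontinuous, hence measurable. The discrepancy of $\mathcal T_h^\theta$ is bounded by a constant times a finite sum of such terms. In them $g$ is a component of $\nabla\bar p_{|\Gamma}$, and $m$ is a component of $m_h$ extended by zero. By Theorem~\ref{thm:main} it suffices to show, for such $m$, that
\begin{equation}\label{eq:goal}
\|\mathcal N(m)\|_{L^2(\mathcal G\times\R^d)}\le C\mathcal R(h).
\end{equation}
The last assertion of the theorem then follows, because $\sum_k\varepsilon_{h_k}^2/(\mathcal R(h_k)\log h_k)^2$ has a finite integral over $\Theta$.

\emph{Step 1: reduction to a Hilbert norm.} Let $f$ and $\partial_tf$ belong to $C^1(\Gamma\times[-r,r])$, and put $U(\cdot,t)=(1-\Delta_\Gamma)^{-1}f(\cdot,t)$. Then $\|U\|_{H^1(\Gamma)}=\|f\|_{H^{-1}(\Gamma)}$ for each $t$. By \eqref{eq:parts},
\[
\int_\Gamma\int_0^wf\,dt\,ds=\int_\Gamma\int_0^wU\,dt\,ds+\int_\Gamma(\nabla_\Gamma U)(s,w(s))\cdot\nabla_\Gamma w\,ds .
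\]
For each $s$ we apply to $Y=(U,\nabla_\Gamma U)$ the elementary inequality
\[
\sup_{|t|\le r}|Y|^2\le\int_{-r}^r(r^{-1}+\lambda)|Y|^2+\lambda^{-1}|\partial_tY|^2\,dt,\qquad\lambda>0 .
\]
For $\|w\|_\infty\le r$ this gives
\begin{equation}\label{eq:hilbert}
\Big|\int_\Gamma\int_0^wf\,dt\,ds\Big|^2\le\|w\|_{H^1}^2\int_{-r}^r(r^{-1}+\lambda)\|f\|_{H^{-1}(\Gamma)}^2+\lambda^{-1}\|\partial_tf\|_{H^{-1}(\Gamma)}^2\,dt .
\end{equation}

\emph{Step 2: averaging.} For $\lambda=2,4,8,\dots$ let $D_\lambda=\{\lambda\le|\xi|<2\lambda\}$, and let $D_1=\{|\xi|<2\}$. Suppose that $\beta\in L^2(\R^d)$ has Fourier transform supported in $D_\lambda$. We claim that, uniformly in $|t|\le t_0$,
\begin{equation}\label{eq:average}
\int_{\mathcal G}\int_{\R^d}\big\|\beta(GX(\cdot,t)+a)\big\|_{H^{-1}(\Gamma)}^2\,da\,dG\le Ck_\lambda\|\beta\|_{L^2}^2,\qquad k_\lambda\coloneqq\lambda^{1-d}(\log2\lambda)^{d-2}.
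\end{equation}
Let $\varphi_l$ be orthonormal eigenfunctions of $1-\Delta_\Gamma$, with eigenvalues $\tau_l\ge1$. Then
\[
\|f\|_{H^{-1}(\Gamma)}^2\le\sum_{\tau_l<\lambda^2}\tau_l^{-1}|(f,\varphi_l)_{L^2(\Gamma)}|^2+\lambda^{-2}\|f\|_{L^2(\Gamma)}^2 .
\]
For $f=\beta(GX(\cdot,t)+a)$, the last term integrates to $C\lambda^{-2}\|\beta\|^2_{L^2}\le Ck_\lambda\|\beta\|^2_{L^2}$. This settles $\lambda=1$, where the sum is empty. For $\lambda\ge2$, Plancherel's theorem in $a$ gives
\[
\int_{\R^d}|(f,\varphi_l)_{L^2(\Gamma)}|^2da=\int_{D_\lambda}|\hat\beta(\xi)|^2|\mathcal E_l(G^\top\xi)|^2d\xi,\qquad\mathcal E_l(\xi')=\int_\Gamma\varphi_l(s)\,e^{\mathrm i\xi'\cdot X(s,t)}ds .
\]
For $\xi\in D_\lambda$, the image of Lebesgue measure on $\mathcal G$ under $G\mapsto G^\top\xi$ has density at most $C\lambda^{-d}$ and is supported in $\{|\xi'|\le3\lambda\}$. Furthermore
\[
\int_{\{|\xi'|\le3\lambda\}}|\mathcal E_l|^2\,d\xi'\le C\lambda .
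\]
To see this, split $X(\Gamma,t)$ into finitely many graphs over coordinate hyperplanes, use Plancherel's theorem in the $d-1$ variables of the hyperplane, and integrate over the remaining variable. Finally, Weyl's bound $\#\{l:\tau_l\le\tau\}\le C\tau^{(d-1)/2}$ gives $\sum_{\tau_l<\lambda^2}\tau_l^{-1}\le C(\log2\lambda)^{d-2}$. This proves \eqref{eq:average}.

\emph{Step 3: summation.} Write $m=\sum_\lambda m_\lambda$ with $\hat m_\lambda=1_{D_\lambda}\hat m$. The series converges in $L^2(\R^d)$, so $\mathcal N(m)\le\sum_\lambda\mathcal N(m_\lambda)$. We apply \eqref{eq:hilbert} to $f=g\,m_\lambda(GX+a)$, for which $\partial_tf=g\,(G\nu)\cdot(\nabla m_\lambda)(GX+a)$. Multiplication by a $C^1$ function is bounded on $H^{-1}(\Gamma)$, and $\|\nabla m_\lambda\|_{L^2}\le2\lambda\|m_\lambda\|_{L^2}$. So \eqref{eq:average} yields
\[
\|\mathcal N(m_\lambda)\|_{L^2(\mathcal G\times\R^d)}^2\le C(1+h\lambda)\,k_\lambda\,\|m_\lambda\|_{L^2}^2 .
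\]
We need two bounds for $\|m_\lambda\|_{L^2}$. First, $|m|\le Ch$ and $m$ has mean zero on each cell. Poincar\'e's inequality gives $\|m\|_{H^{-1}(\R^d)}\le Ch^2$, hence
\[
\|m_\lambda\|_{L^2}^2\le Ch^4\lambda^2 .
\]
Second, the total variation of $m$ on $\R^d$ is bounded uniformly in $h$, so $\|m(\cdot+x)-m\|_{L^2}^2\le Ch|x|$. Averaging over $|x|\le1/\lambda$ and using Plancherel's theorem gives
\[
\|m_\lambda\|_{L^2}^2\le Ch/\lambda\qquad(\lambda\ge2).
\]
Altogether, with dyadic sums,
\[
\|\mathcal N(m)\|_{L^2(\mathcal G\times\R^d)}\le C\sum_{\lambda\le1/h}h^2\lambda\,k_\lambda^{1/2}+C\sum_{\lambda>1/h}h\,k_\lambda^{1/2}.
\]
This is at most $Ch^{3/2}$ for $d=2$ and at most $Ch^2L^{3/2}$ for $d=3$, which proves \eqref{eq:goal}.
\end{proof}

\section{Examples and sharpness}\label{sec:ex}

\subsection{Examples with known solution}

Let $\Gamma\subset\Om$ be any smooth compact hypersurface without boundary, with any choice of the sides $E_j$. Let $\phi\in C_c^\infty(-t_0,t_0)$ satisfy $\phi(0)=1$, $\phi''(0)<0$ and $0\le\phi(t)<1$ for $t\ne0$. We choose
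\begin{itemize}
\item $\bar u\coloneqq c_0+\sum_jc_j1_{E_j}$ with $c_1,\dots,c_n>0$;
\item $\bar\Phi(X(s,t))\coloneqq-\alpha\phi(t)\nu(s)$ in the tube, and $\bar\Phi\coloneqq0$ elsewhere;
\item $\bar p\coloneqq\Div\bar\Phi$ and $\yd\coloneqq S\bar u+\Delta\bar p$.
\end{itemize}
Then $\yd\in W^{1,\infty}(\Om)$ and $\bar p=S(S\bar u-\yd)$. For a set $E$ with reduced boundary $\partial^*E$ and outer normal $\nu_E$,
\[
F_{\bar p}(E)=\int_{\partial^*E\cap\Om}(\alpha+\bar\Phi\cdot\nu_E)\,ds\ge0 .
\]
Equality holds exactly if, up to null sets, $\partial^*E\cap\Om\subset\Gamma$ and $\nu_E=\nu$. This gives \eqref{eq:opt} and Assumption~\ref{ass:main}(i). On $\Gamma$ one computes
\[
\partial_\nu\bar p=\alpha\big(|\phi''(0)|+|A|^2\big)>0,
\]
which gives Assumption~\ref{ass:main}(ii).

\subsection{Lower bounds}

The next theorem applies to all these examples for which $\Gamma$ has the stated shape, for instance to a circle in case (a).

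\begin{theorem}\label{thm:lower}
Let $d=2$, let $\mathcal T_h$ be the uniform grid with $h=1/N$, and let Assumption~\ref{ass:main} hold. Suppose $c_j>0$ in \eqref{eq:sparse} for some $j\ge1$.
\begin{enumerate}
\item[(a)] Let Assumption~\ref{ass:morse} hold, and let $\partial_\nu\bar p(s^*)\ne0$ at some $s^*\in\Gamma_j\cap Z_i$. Then there are $c,\tau>0$ such that every solution of \eqref{Pvd} satisfies
\[
\|\bar u-\uvd\|_1\ge ch^{3/2}
\]
for all large $N$ with $\dist(Ns_i^*,\Z)\le\tau$.
\item[(b)] Let $\Gamma_j$ contain a segment of a line $\{x_2=x^*\}$, $x^*\neq\frac12$, on which $\partial_\nu\bar p\ne0$. Then there is $c>0$ such that every solution satisfies
\[
\|\bar u-\uvd\|_1\ge ch
\]
for all large $N$ with $\dist(Nx^*,\frac12\Z)\ge\frac18$.
\end{enumerate}
In both cases there are infinitely many such $N$.
\end{theorem}

\begin{proof}
The last statement is elementary. In case (a) we first fix $\tau$. Let $k\ne0$ be the second derivative of $s\mapsto s_i$ with respect to arc length at $s^*$, and put
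\[
\mathcal Z(\vartheta)=\int_\R\psi\big(\vartheta+\tfrac k2\xi^2\big)\,d\xi=\sqrt{2/|k|}\int_0^\infty\psi\big(\vartheta+x\sign k\big)\,\frac{dx}{\sqrt x}.
\]
Integration by parts shows that this improper integral converges and is continuous in $\vartheta$. It also shows that $\mathcal Z$ is the limit, as $R\to\infty$, of
\[
\mathcal Z_R(\vartheta)=\int_\R\zeta(|\xi|/R)\,\psi\big(\vartheta+\tfrac k2\xi^2\big)\,d\xi .
\]
On each interval between consecutive integers, $\psi$ increases and has mean zero, while $x^{-1/2}$ decreases. As $\psi$ is odd almost everywhere, $\mathcal Z(0)\neq0$. We choose $\tau$ such that $\mathcal Z$ has no zero in $[-\tau,\tau]$.

\emph{Step 1: a necessary condition for faster convergence.} Let $\mu=h^{3/2}$ in case (a) and $\mu=h$ in case (b). By \eqref{eq:2d}, respectively by $|m_h|\le Ch$,
\begin{equation}\label{eq:Qmu}
|Q_h(w)|\le C\mu\|w\|_\infty+o(\mu)\|w\|_{H^1}.
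\end{equation}
Suppose that $\|\bar u-\uvd\|_1=o(\mu)$ along a sequence of admissible $N$. By \eqref{eq:QQ} and \eqref{eq:ph}, the function $f=\bar p_h-\bar p$ then satisfies
\begin{equation}\label{eq:Qf}
|Q_f(w)-Q_h(w)|\le o(\mu)\|w\|_{H^1}\qquad\text{for }\|w\|_\infty\le Kh .
\end{equation}
We have
\[
\int_\R|\{\uvd>t\}\triangle\{\bar u>t\}|\,dt=\|\bar u-\uvd\|_1=o(\mu).
\]
For $t$ in an interval of length $c_j$, the set $\{\bar u>t\}$ coincides with $E_j$ in the tube around $\Gamma_j$. So some level set of $\uvd$ minimizes $F_{\bar p_h}$ and has the form \eqref{eq:graph} with $j\in I$ and $\|w_j\|_{L^1}=o(\mu)$. By \eqref{eq:mainw} we have $\|w_j\|_{H^1}\le C\mu$, and therefore
\[
\|w_j\|_\infty\le C\|w_j\|_{L^1}^{1/3}\|w_j\|_{H^1}^{2/3}=o(\mu).
\]
Now \eqref{eq:Qmu} and \eqref{eq:Qf} give $F_{\bar p}(E_j^{w_j})+Q_f(w_j)\ge-o(\mu^2)$. We compare $w_j$ with $\mu W$ in Lemma~\ref{lem:stab}(a) and use \eqref{eq:taylor} and \eqref{eq:Qf}. This shows
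\begin{equation}\label{eq:necessary}
\liminf\mu^{-2}Q_h(\mu W)\ge-\tfrac12\fa(W,W)\qquad\forall W\in C^1(\Gamma_j)\text{ with }\|W\|_\infty\le1 .
\end{equation}
We will contradict \eqref{eq:necessary} with $W=\gamma W_0$, where $0\le W_0\le1$ and $|\gamma|$ is small.

\emph{Step 2: case (a).} We may assume that $Ns_i^*$ converges modulo $1$ to some $\vartheta\in[-\tau,\tau]$. Let $W_0(s^*)=1$, and let $W_0$ vanish near all other points of $Z_1\cup Z_2$. We use \eqref{eq:stat} for both coordinates, with $w=\mu\gamma W_0$ and $\ell=R\sqrt h$, where $R\ge1$ is fixed. The right-hand side is at most $C|\gamma|h^3(h^{1/4}+R^{-1})$. For small $h$, the integrals containing $\zeta$ have a contribution only near $s^*$.

Let $\sqrt h\,\xi$ be the signed arc length from $s^*$. For $|\xi|\le2R$ and $|t|\le\mu$,
\[
X_i(s,t)/h=Ns_i^*+\tfrac k2\xi^2+\mathcal O(\sqrt h).
\]
Since $\vartheta+\frac k2\xi^2\notin\Z$ for almost every $\xi$, dominated convergence gives
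\[
\limsup\big|\mu^{-2}Q_h(\mu\gamma W_0)+\gamma\,\partial_i\bar p(s^*)\,\mathcal Z_R(\vartheta)\big|\le C|\gamma|/R .
\]
Letting $R\to\infty$, we infer from \eqref{eq:necessary} that
\[
\gamma\,\partial_i\bar p(s^*)\,\mathcal Z(\vartheta)\le\tfrac12\gamma^2\fa(W_0,W_0)\qquad\text{for all }|\gamma|\le1 .
\]
This is impossible, because $\partial_i\bar p(s^*)=\pm\partial_\nu\bar p(s^*)\ne0$ and $\mathcal Z(\vartheta)\ne0$.

\emph{Step 3: case (b).} We may assume $\psi(Nx^*)\to\psi^*$, and then $|\psi^*|\ge\frac18$. Let $W_0\neq0$ be supported in the segment. There $\bar p=0$ by \eqref{eq:H}, so $\partial_1\bar p=0$, and $\partial_2\bar p$ has a fixed sign. For $|\gamma|<\frac18$ and $|t|\le h|\gamma|$ no horizontal grid line is crossed, so $\psi(X_2/h)=\psi(Nx^*)+\mathcal O(\gamma)$. Consequently
\[
\limsup h^{-2}Q_h(h\gamma W_0)\le-\gamma\psi^*\int_\Gamma\partial_2\bar p\,W_0\,ds+C\gamma^2 .
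\]
For small $\gamma$ of suitable sign this contradicts \eqref{eq:necessary}.
\end{proof}

We close by comparing with the one-dimensional results. In \cite{HH} the variational discretization produces controls in $P_0$ and is as accurate as the full discretization in \cite{HMNV}. For $d\ge2$ and small $h$, a nonconstant variational discrete control never lies in $P_0$, since its level sets are bounded by closed $C^1$ hypersurfaces. On a uniform grid, functions from $P_0$ cannot approximate a jump across an oblique interface to better than first order in $L^1$. In the setting of Theorem~\ref{thm:grid}, leaving the control undiscretized therefore gains half an order in the plane and almost a full order in space.

We do not treat interfaces that meet $\partial\Om$, and we prove no lower bound for $d=3$ or for distorted meshes. Nor do we propose a solver for the infinite-dimensional problem \eqref{Pvd}. By Theorem~\ref{thm:main}, however, the bounds on $\err$ in Theorems~\ref{thm:grid} and \ref{thm:random} remain valid for any control that minimizes $J_h$ up to a tolerance $h^{d+1}$.

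\end{document}
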